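# Condition-based group maintenance with local dependence: the best optimality gap attainable in polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance; Condition-based group maintenance; Factored Markov decision process; Approximation scheme; Online reinforcement learning; Computational complexity

## Abstract

We study the maintenance of $K$ non-identical components on a line or a $d$-dimensional lattice. Worn components accelerate the wear of their neighbours, adjacent replacements share a setup cost, and crews are limited. We determine how close to optimal a polynomial-time policy can be. When the workload per crew is bounded, we construct a policy whose long-run cost per component is within $O((\log K)^{-1/d})$ of the optimum over all policies. The interactions may be arbitrarily strong, and no mixing condition, basis functions or planning oracle are needed. An online algorithm attains the same gap when the transition probabilities are unknown. Under the exponential time hypothesis, the rate is the best possible up to a power of $\log\log K$, in every dimension. If either monotone wear or bounded workload is dropped, even a constant accuracy is PSPACE-hard to attain on a line.

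## 1. Introduction

Condition-based maintenance (CBM) of a large system is difficult because its components cannot be treated separately. A worn rail section damages the next one (*stochastic dependence*). Adjacent sections are cheaper to renew together (*economic dependence*). All sections compete for the same crews (*resource dependence*). The resulting Markov decision process (MDP) has exponentially many states.

Xu et al. (2024) combine these three dependencies in a factored MDP and seek an algorithm that is both efficient and nearly optimal. Their planning bound contains the approximation error of the chosen basis functions, which is not controlled. Their learning bound presumes, as they point out, that an optimal policy can be computed at every step. The underlying question therefore remains open: does local dependence make near-optimal maintenance tractable?

Locality alone is not enough in the long run, because damage has time to travel any distance. We use a feature particular to maintenance instead. A strip of components that is kept as good as new stops all influence from crossing it, and it can only benefit the components on either side. An overhaul does the same across time. The decision maker can thus pay for independence, however strongly the components interact.

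The contributions are as follows.

- We develop an approximation scheme that respects the crew limit in every period and competes with all policies. In polynomial time, its gap per component is $O((\log K)^{-1/d})$. It covers even a single crew serving many slowly wearing components (Theorem 1).
- We obtain the same gap online, from one trajectory and in polynomial time (Theorem 2).
- We prove a matching lower bound, up to a power of $\log\log K$, for every $d$ (Theorem 3). For independent components, gaps of order $K^{-1/2}$ or less are known, so local dependence changes the attainable accuracy from polynomial to logarithmic.
- We show that neither monotone wear nor bounded workload can be dropped (Proposition 1).

Section 2 reviews the literature and Section 3 states the problem. Sections 4 and 5 treat planning and learning, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendices.

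## 2. Related literature

### 2.1. CBM with limited crews

Olde Keizer et al. (2017) survey CBM for dependent components. When components are linked only through the crews, the problem is a restless bandit (Whittle, 1988; Abbou & Makis, 2019). General restless bandits are PSPACE-hard to solve exactly (Papadimitriou & Tsitsiklis, 1999), but relaxing the crew limit gives good approximations. Under additional conditions, Zhang et al. (2025) obtain a long-run gap of $O(K^{-1/2})$ for heterogeneous components, and Hong et al. (2026) obtain $O(1/K)$ for identical ones. These results require each component to evolve independently of the states of the others. We use Whittle's relaxation, and our comparison of real and idealized trajectories is in the spirit of Hong et al. (2023).

### 2.2. Planning and learning under local dependence

Learning guarantees for factored MDPs usually assume a planner (Kearns & Koller, 1999; Strehl, 2007; Rosenberg & Mansour, 2021) or a linear value function (Deng et al., 2022).

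The closest computational results concern networked MDPs. For average rewards, Qu et al. (2020) find an approximate stationary point when interactions are weak. Chakraborty et al. (2026) relax their condition to a spectral one. Zhang et al. (2023) reach near-global optimality for a discounted, entropy-regularized objective, again under a restriction on interaction strength. These works rely on influence decaying with distance, which we do not assume.

We borrow several general techniques. The choice among shifted partitions is due to Hochbaum and Maass (1985) and Baker (1994). Marathe et al. (1998) apply it to PSPACE-hard periodic problems. The monotone coupling is standard for particle systems (Liggett, 1985). Optimism through stochastic dominance appears in Agarwal et al. (2024). Our lower bound follows Marx (2007) in combining short probabilistically checkable proofs with a grid embedding, and it routes through intermediate points as in Valiant (1982).

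**Notations**

| Symbol | Meaning |
|---|---|
| $K,\ \mathcal K,\ d$ | number of components, their locations, and the dimension |
| $N,\ \kappa$ | number of states per component, and range of dependence |
| $A,\ \rho$ | replacements allowed per period, and setup cost |
| $F^k$ | distribution function of the next state of component $k$ |
| $p,\ h$ | bounds on the degradation probability and the operating cost |
| $\Lambda,\ \sigma$ | workload $pK/A$ and cost scale $h+p$ |

## 3. The condition-based group maintenance problem

### 3.1. Problem description

All components are inspected in each period. The decision maker then replaces at most $A$ of them, and a replaced component immediately becomes as good as new. One setup cost is paid for each connected group of replaced components. Every component may then degrade, with probabilities that depend on its neighbourhood. On a line, this is the model of Xu et al. (2024, Section 3) with perfect replacement.

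### 3.2. Model formulation

Let $\mathcal K\subset\mathbb Z^d$ have $K\ge2$ elements. Component $k$ has a state $x^k\in\{1,\dots,N\}$, where $N$ means new. Its neighbourhood is $\mathcal U_k=\{j\in\mathcal K:\|j-k\|_\infty\le\kappa\}$, with $\kappa\ge1$.

An action is a set $a\subset\mathcal K$ with $|a|\le A$, where $1\le A\le K$. We write $a^k$ for its indicator. Its cost is

$$c(x,a)=\sum_{k\in\mathcal K}c^k(x^k,a^k)+\rho D(a),\qquad 0\le c^k\le1,$$

where $D(a)$ counts the connected pieces of $a$ under lattice adjacency.

Let $z$ be the state after maintenance, so that $z^k=N$ for $k\in a$ and $z^k=x^k$ otherwise. Given $z$, the next states $y^k\le z^k$ are independent. The function $F^k(i\mid z)=\Pr(y^k\le i\mid z)$ depends only on $z(\mathcal U_k)$. We add one structural assumption.

**Assumption 1 (Monotone wear).** Each $F^k(i\mid z)$ is nonincreasing in every coordinate of $z$. Each $c^k(x^k,a^k)$ is nonincreasing in $x^k$.

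In words, better health never accelerates wear or raises cost.

Fix any $p\in[A/K,1]$ such that $\Pr(y^k<z^k\mid z)\le p$ for all $k$ and $z$. The choice $p=1$ is always allowed. Put

$$h=\max_{k,i}c^k(i,0),\qquad \sigma=h+p\le2,\qquad \Lambda=pK/A\ge1.$$

The *workload* $\Lambda$ bounds the expected number of degradations per crew and period. It is bounded when $A$ is proportional to $K$, and also when $A=1$ and $p=O(1/K)$. Every feasible action satisfies

$$c(x,a)\le hK+(1+\rho)A\le(1+\rho)\sigma K. \tag{1}$$

Policies may be randomized and may use the entire history. Let $J_T^\pi(x)$ be the expected cost of policy $\pi$ over $T$ periods from state $x$. Let $V^\pi(x)$ be its expected cost under a discount factor $\gamma\in(0,1)$. A star denotes the optimum, and $g^*(x)=\lim_T J_T^*(x)/T$. The *gap* of a policy is its excess cost per component and period.

The input consists of the rational tables $F^k$ and $c^k$. Constants in $O(\cdot)$ depend only on $d,N,\kappa$ and $\rho$.

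## 4. A block maintenance algorithm

Let $m\ge6$ be an integer and let $\varepsilon=1/m$. Define

$$\ell=\lceil 2d\kappa\Lambda/\varepsilon\rceil,\qquad L=\ell^d,\qquad Q=\ell^{d+2},\qquad w=1+\big\lfloor 1/(p\,\ell^{2d+4})\big\rfloor .$$

Let $H$ be the smallest multiple of $w$ that is at least $K/(\varepsilon A)$, and let $T_0=(m+1)H$.

For each shift $s\in\{0,\dots,\ell-1\}$, tile $\mathbb Z^d$ by cubes of side $\ell$, one of which has its lowest corner at $(s,\dots,s)$. A *block* is a nonempty intersection of a cube with $\mathcal K$. Its *wall* consists of its components in the outer $\kappa$ layers of the cube. The rest is its *core*. The neighbourhood of a core component lies within its block. Let $W_s$ be the union of the walls.

To prepare for learning, we allow planning with any *optimistic kernel*. This is a family of distribution functions $\bar F^k(\cdot\mid z(\mathcal U_k))$ with $\bar F^k\le F^k$ and $\bar F^k(z^k\mid z)=1$. It need not be monotone. When the model is known, we take $\bar F=F$.

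Each core $C$ defines an $H$-period MDP. It starts new, evolves under $\bar F$ with the wall fixed at $N$, and allows every action $a\subset C$. Its cost is $c_C(x,a)=\sum_{k\in C}c^k(x^k,a^k)+\rho D(a)$. Consider the relaxation

$$R_s=\min\Big\{\sum_C\sum_{t=1}^H\mathbf E\,c_C(x_{C,t},a_{C,t})\ :\ \sum_C\sum_{t=1}^H\mathbf E|a_{C,t}|\le AH\Big\}. \tag{2}$$

This is a linear programme in the state–action probabilities of the cores, subject to the usual flow equations. A solution gives a randomized Markov policy $\pi_C$ for each core (Altman, 1999).

The blocks must still share the crews in every period, so they place *orders* that are served in batches. Window $j$ consists of periods $(j-1)w+1,\dots,jw$. An order placed in window $j$ is *open* from its placement through period $(j+1)w-2$. The *recorded state* of a component is $N$ if it belongs to an order that was open in the previous period. Otherwise it is the observed state. When $w=1$, no order is ever open and recorded states are true states.

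---

**Algorithm 1** Block maintenance, for one episode of $T_0$ periods

**Input:** $\varepsilon$ and an optimistic kernel $\bar F$.

1. **Plan.** Among shifts with $|W_s|\le2\varepsilon K/\Lambda$, choose one minimizing $R_s$, and call this value $R$. Truncate each $\pi_C$: an action that would take its replacements in a cycle above $Q$ is omitted, as are all its later actions in that cycle.
2. **Stagger.** Independently, each block stays idle throughout the episode with probability $5\varepsilon$. Otherwise it waits for a time drawn uniformly from $\{0,w,\dots,H-w\}$, and then runs $m$ cycles of $H$ periods.
3. **Order.** In the first period of a cycle, a block orders all its components (an *overhaul*). In each later period, it orders the wall components recorded below $N$ and the core components that $\pi_C$ selects at the recorded state.
4. **Serve.** List the orders of window $j$ by time of placement. Replace the listed components in periods $jw,\dots,(j+1)w-1$, taking $A$ entries per period. If the list has more than $wA$ entries (an *overload*), do nothing for the rest of the episode.
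5. **Quit.** If a component degrades at the end of a period in which its block has an open order, that block places no further orders in the current cycle.

---

**Theorem 1.** *Suppose that Assumption 1 holds, and put*

$$\Delta=\sigma\big(\varepsilon K+\ell^{5d+14}\big)+\rho\,\ell^d .$$

*(a) Let $\pi$ repeat Algorithm 1 with $\bar F=F$. It is feasible, and its preprocessing and each of its decisions take $2^{O(\ell^d)}$ times a polynomial in the input size. For all $x$ and $T$,*

$$J_T^\pi(x)-J_T^*(x)=O\big(\Delta T+\sigma K\ell^2/p\big).$$

*Moreover, $|g^*(x)-R/H|=O(\Delta)$.*

*(b) If $1-\gamma\le\varepsilon p/\ell^2$, then $(1-\gamma)(V^\pi(x)-V^*(x))=O(\Delta)$. With the choice $p=1$, a policy satisfying this bound can be computed within the same time for every $\gamma\in(0,1)$ and every given $x$.*

For $K\ge\ell^{5d+15}$ we have $\Delta=O(\varepsilon K)$. The exponential factor in the running time depends on $(\Lambda/\varepsilon)^d$, and not on the number of components or the horizon. The factor $\sigma$ keeps the main error term proportional to the cost scale when wear is slow and operating costs are small.

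Taking $\varepsilon$ of order $\Lambda(\log K)^{-1/d}$ makes $\ell^d=O(\log K)$ and gives the next result. If this value exceeds $1/6$, the result follows directly from (1).

**Corollary 1.** *A gap of $O(\Lambda(\log K)^{-1/d})$ is attainable in polynomial time, for the long-run average and for every horizon $T\ge(\log K)^{3/d}/p$. With $p=1$, it is also attainable for every discount factor.*

## 5. An online learning perspective

Suppose now that $F$ is unknown. The decision maker knows the locations, the costs, $A$, and the bounds $\kappa$ and $p$. The true dependence structure within $\mathcal U_k$ need not be known, and some neighbourhood states may be unreachable.

### 5.1. An online learning algorithm

Under monotone wear, it is enough to assume that components are as durable as the data allow. Let

$$\nu=\ell^{-3d-10},\qquad \tau=\lceil 6\ln K/(p\nu^2)\rceil.$$

---

**Algorithm 2** Online block maintenance

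At the start of each episode, do the following.

1. Call a pair $(k,z(\mathcal U_k))$ *known* if at least $\tau$ transitions from it have been observed. Let $\hat F^k(\cdot\mid z)$ be the empirical distribution function of the first $\tau$.
2. For $i<z^k$, set $\bar F^k(i\mid z)=\max\{0,\hat F^k(i\mid z)-p\nu\}$ if the pair is known, and $\bar F^k(i\mid z)=0$ otherwise. For $i\ge z^k$, set $\bar F^k(i\mid z)=1$.
3. Run Algorithm 1 with $\bar F$.

---

### 5.2. Sample complexity

**Theorem 2.** *Under Assumption 1, Algorithm 2 is feasible and has the running time per decision stated in Theorem 1(a). For all $x$ and $T$, its expected cost exceeds $J_T^*(x)$ by*

$$O\big(\Delta T+\sigma K\,\ell^{9d+29}\ln K/p\big).$$

The gap of Corollary 1 is therefore reached after $(\log K)^{O(1)}/p$ periods, with polynomial computation. Since $1/p$ is a lower bound on the mean time to a component's next degradation, this amounts to polylogarithmically many degradation times.

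## 6. Limits of efficient maintenance

### 6.1. Optimality of the rate

The exponential time hypothesis (ETH) states that, for some $c>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{cM})$ (Impagliazzo et al., 2001). Randomized ETH makes the same assertion for bounded-error algorithms.

**Theorem 3.** *For every $d\ge1$, there are constants $\kappa$ and $b$ with the following property. Put*

$$\theta=(\log K)^{-1/d}(\log\log K)^{-b}.$$

*Consider systems on a cube in $\mathbb Z^d$ that satisfy Assumption 1, start new, and have $N=3$, $\rho=0$, $\Lambda=1$ and deterministic transitions.*

*(a) Under ETH, no polynomial-time algorithm estimates $g^*/K$ within $\theta$.*

*(b) Under randomized ETH, no algorithm using polynomial time per period guarantees a gap of at most $\theta$ for the horizon $T=K$. The same holds for the discount factor $\gamma=1-1/K$.*

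Corollary 1 is thus optimal up to a power of $\log\log K$. On the line considered by Xu et al. (2024), the best polynomial-time gap is essentially $1/\log K$.

### 6.2. Necessity of the assumptions

**Proposition 1.** *On a line, with fixed $N$ and $\kappa$ and with $\rho=0$, it is PSPACE-hard to distinguish $g^*(x)=0$ from $g^*(x)\ge K/2$ in each of the following cases:*

*(a) $\Lambda=1$ and the costs are monotone, but the transitions need not be;*

*(b) Assumption 1 holds and $A=3$, but $\Lambda$ is unrestricted.*

## 7. Concluding remarks

Under monotone wear and bounded workload, a large system can be maintained almost optimally by a policy of simple form. It keeps thin walls new, overhauls the blocks at staggered times, and applies local CBM within each block. Such a policy can be computed and learned efficiently, and no efficient method has a substantially better worst-case gap.

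The results are asymptotic, and we have not optimized the powers of $\ell$ in the lower-order terms. Perfect inspection and perfect replacement are used in an essential way. Imperfect repair, under which walls can leak, remains open. So does the exact dependence of the running time on $\Lambda$.

## Appendix A. Proof of Theorem 1

The definitions give $\ell\ge2\Lambda/\varepsilon\ge12$, $A\le pK$, and

$$K\le\varepsilon AH,\quad pH\le\ell,\quad pT_0\le\ell^2,\quad p(w-1)\le\ell^{-2d-4}\le pw,\quad \varepsilon wA\ge K\ell^{-2d-5}. \tag{A.1}$$

Since $H\le\ell K$, programme (2) has size $2^{O(L)}$ times a polynomial in the input size. This gives the running time. Feasibility follows from Step 4, because different windows have disjoint service periods.

Let $U_t^k$ be independent and uniform on $(0,1]$. Put $\Phi^k(z,u)=\min\{i:F^k(i\mid z)\ge u\}$, and define $\bar\Phi^k$ from $\bar F^k$ in the same way. We realize the system as $x_{t+1}^k=\Phi^k(z_t,U_t^k)$. Optimism and Assumption 1 give

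$$\bar z\ge z\quad\Longrightarrow\quad \bar z^k\ge\bar\Phi^k(\bar z,u)\ge\Phi^k(\bar z,u)\ge\Phi^k(z,u). \tag{A.2}$$

A *shock* is a pair $(k,t)$ with $U_t^k\le p$. Without a shock, neither map changes the state of the component. A *mismatch* is a pair with $\bar\Phi^k(z_t,U_t^k)\ne\Phi^k(z_t,U_t^k)$ at the real state $z_t$. Let $Z$ count the mismatches in an episode.

The first lemma shows that the relaxation is almost a lower bound.

**Lemma 1.** *Step 1 has an eligible shift. For any optimistic kernel, every policy has expected cost at least $R-4d\rho\varepsilon AH$ over $H$ periods, from every state.*

**Proof.** Fix a policy and an initial state. Let $n_s$ be the expected number of replacements in $W_s$. Each component belongs to $W_s$ for at most a fraction $2d\kappa/\ell\le\varepsilon/\Lambda$ of the shifts. Hence some $s$ satisfies

$$|W_s|/K+n_s/(AH)\le2\varepsilon/\Lambda .$$

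This shift is eligible.

For each of its cores $C$, start a copy of the core MDP new. Apply the actions $a_t\cap C$, and drive the copy by $\bar\Phi$ and the same $U_t^k$. By (A.2) and induction, the copy is always at least as healthy as the real core. The variables $U_t^k$ are independent of the history and of $a_t$. The state–action probabilities of the copy therefore satisfy the flow equations. The copies make at most $AH$ replacements in total, so they are feasible for (2).

Their component costs do not exceed the real ones. Distinct cores are not adjacent, and deleting one element increases $D$ by at most $2d$. Thus

$$\sum_C D(a_t\cap C)=D(a_t\setminus W_s)\le D(a_t)+2d\,|a_t\cap W_s|.$$

Consequently, $R\le R_s$ is at most the real expected cost plus $2d\rho n_s$. □

To analyse a cycle of a block, we introduce two processes on its core. Both start with the overhaul and then follow the truncated policy $\pi_C$. Both use the same $U_t^k$ and the same policy randomization as the real block.

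- The *planned process* evolves by $\bar\Phi$, with the wall fixed at $N$ and immediate replacements.
- The *nominal process* does the same, except that a component in one of its open orders cannot degrade.

Neither process depends on other blocks or on the actual service times.

**Lemma 2.** *Consider a cycle, until its block quits or an overload occurs. After the overhaul, a wall component is ordered only in a period following a shock to it. Until the first mismatch in the block during the cycle, the recorded core state equals the nominal state.*

**Proof.** Let $\zeta_t$ be the recorded state of the block, with the components ordered at $t$ set to $N$. It equals $N$ on the wall and on all open orders.

We claim that $z_t^k=\zeta_t^k$ for every $k$ in the block that belongs to no order open at $t$. If $k$ belongs to an order that was open at $t-1$, it has now been replaced. It has not degraded since, because the block has not quit. If $k$ is ordered at $t$, then $w=1$ and it is replaced immediately. In the remaining case, both sides equal its observed state. Orders left from an earlier cycle do not affect this argument, since they close before the overhaul does.

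In particular, $z_t\le\zeta_t$ on the block. A wall component recorded below $N$ at $t+1$ must have degraded from $N$ at $t$, which proves the first assertion.

For the second, suppose that the recorded and nominal states have agreed through period $t$. If the block has no open order, then $z_t=\zeta_t$ on the block. The next states then agree unless a mismatch occurs.

If it has an open order and does not quit, none of its components degrades. Core components in open orders are at $N$ in both descriptions at $t+1$. For any other core component, (A.2) gives

$$\zeta_t^k\ge\bar\Phi^k(\zeta_t,U_t^k)\ge\Phi^k(z_t,U_t^k)=z_t^k=\zeta_t^k .$$

Its nominal state is therefore unchanged as well. □

**Lemma 3.** *For any optimistic kernel and any initial state, the expected cost of an episode is at most*

$$mR+O\big(T_0\Delta+T_0\sigma\ell^{3d+7}\mathbf EZ\big).$$

**Proof.**

***Step 1. Bounding the effect of delays.*** Call a period $t$ of a cycle *active* if it is the first period, if the planned process places an order at $t$, or if the wall had a shock at $t-1$. The cycle has a *collision* if the block has a shock in periods $t,\dots,t+2w-3$ for some active $t$.

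Whether $t$ is active is independent of the shocks from $t$ onwards. Over one cycle of each block, the expected number of active periods is at most $K+AH+pHK\le3\ell K$. The collision probabilities $\beta_B$ of the blocks therefore satisfy

$$\sum_B\beta_B\le 3\ell K\cdot2(w-1)pL\le 6K\ell^{-d-3}\le K/Q. \tag{A.3}$$

An order is open for at most $2w-2$ periods. Without a collision, the nominal and planned processes thus coincide. If there is also no mismatch and no overload, Lemma 2 shows that the block never quits and places exactly the planned core orders.

***Step 2. Bounding the probability of overload.*** Let $Y_j$ be the total size of the overhauls and the other nominal orders in window $j$, plus the number of wall shocks $(k,t)$ in the episode with $t+1$ in window $j$. A cycle with a mismatch orders at most $Q$ core components after its overhaul. By Lemma 2, the real list of window $j$ has at most $Y_j+QZ$ entries.

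By (A.3), the overhauls and nominal orders of one cycle of each block have expected total size at most

$$K+AH+Q\sum_B\beta_B\le(1+2\varepsilon)AH .$$

For each $i\le H/w$, window $j$ is the $i$th window of a cycle of a given block with probability at most $(1-5\varepsilon)w/H$. The law of a nominal cycle does not depend on its starting time. Hence

$$\mathbf EY_j\le(1-5\varepsilon)(1+2\varepsilon)wA+pw\cdot2\varepsilon K/\Lambda\le(1-\varepsilon)wA .$$

The variable $Y_j$ is a sum of independent terms in $[0,2Q]$, one for each block and one for each possible wall shock. Its variance is therefore at most $2QwA$.

Let $\mathcal G$ be the event that $QZ\le\varepsilon wA/2$ and $Y_j\le(1-\varepsilon/2)wA$ for all $j$. On $\mathcal G$ there is no overload. Chebyshev's inequality over the $T_0/w$ windows, Markov's inequality and (A.1) give

$$\Pr(\mathcal G^c)\le\frac{8QAT_0}{(\varepsilon wA)^2}+\frac{2Q\,\mathbf EZ}{\varepsilon wA}\le\frac{8\ell^{5d+14}+2\ell^{3d+7}\mathbf EZ}{K}. \tag{A.4}$$

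By (1), the cost incurred on $\mathcal G^c$ fits within the claimed error.

***Step 3. Bounding the cost on $\mathcal G$.*** The function $D$ is subadditive under unions, so setup costs may be charged to individual orders. In any period, at most two orders are only partly served. Charging these pieces separately adds at most $2\rho LT_0$.

Call a cycle *clean* if it has no collision and no mismatch. In a clean cycle, each core component ordered after the overhaul is replaced in a state at least as good as its recorded state. If several entries for one component are served together, we charge the earliest. A core component that is neither replaced nor in an open order pays its planned operating cost. These costs are therefore bounded by those of the planned process.

By Markov's inequality, the probabilities of truncation sum over the cores to at most $AH/Q$. One planned cycle of each core, excluding its first period, thus has expected total cost at most

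$$R+hLH\cdot AH/Q\le R+\varepsilon hKH .$$

The remaining costs have the following bounds in expectation.

- *Cycles that are not clean.* By (A.3), the expected number with collisions is at most $mK/Q$. On $\mathcal G$, we also have $Z\le K/Q$, since $wA\le pwK\le2K$. Each such cycle has core cost at most $hLH+(1+\rho)Q$, excluding its overhaul.
- *Overhauls.* These cost at most $(1+\rho)mK$.
- *Walls.* Their other replacements and their operation cost at most $((1+\rho)p+h)\cdot2\varepsilon KT_0$.
- *Components in open orders.* There are none if $w=1$. Otherwise there are at most $2wA\le4p(w-1)K\le\varepsilon K$ at a time, and each has operating cost at most $h$.
- *Idle blocks and periods outside cycles.* Their operating cost is at most $6\varepsilon hKT_0$.

By (A.1), each item is $O(\varepsilon\sigma KT_0)$. □

**Proof of Theorem 1.** (a) Here $Z=0$. Apply Lemma 1 conditionally on the history. Every policy then has expected cost at least $mR-O(\varepsilon\sigma KT_0)$ in each complete episode. Compare this with Lemma 3. By (1) and (A.1), the final incomplete episode costs $O(\sigma K\ell^2/p)$. The same two lemmas give $R/H-O(\Delta)\le g^*(x)\le R/H+O(\Delta)$.

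(b) Summation by parts gives

$$(1-\gamma)V^\pi=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}J_T^\pi \tag{A.5}$$

for every policy. Part (a) therefore bounds $(1-\gamma)(V^\pi-V^*)$ by $O(\Delta+(1-\gamma)\sigma K\ell^2/p)$. This proves the first claim.

It remains to treat $p=1$ and $1-\gamma>\varepsilon/\ell^2$. Modify (2) so that the cores start at $x$, the horizon is $\ell^4$, and costs are discounted. Impose $\sum_C\mathbf E|a_{C,t}|\le A$ in every period. Choose the best eligible shift.

The proof of Lemma 1 applies with the copies started at $x$, with $n_s$ discounted, and with $A/(1-\gamma)$ in place of $AH$. It bounds the value of this programme by $V^*(x)+O(\varepsilon K/(1-\gamma))$.

Now replace all walls in every period, which uses at most $2\varepsilon A$ crews. Leave each core idle independently with probability $5\varepsilon$, and let the others follow the solution. Stop all maintenance after $\ell^4$ periods, or as soon as demand exceeds $A$.

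Until then, the cores coincide with independent core MDPs. The total demand of these MDPs in a period has mean at most $(1-5\varepsilon)A$ and variance at most $LA$. The probability of an early stop is thus at most $\ell^4L/(9\varepsilon^2A)\le\ell^{d+6}/K$. Also, $\gamma^{\ell^4}\le e^{-\varepsilon\ell^2}\le\varepsilon$. Walls, idle cores, early stopping and the tail together add $O(\Delta/(1-\gamma))$. □

## Appendix B. Proof of Theorem 2

Let $S=N^{(2\kappa+1)^d}$, which bounds the number of neighbourhood states. The successive transitions observed from a pair $(k,z(\mathcal U_k))$ can be represented as an initial segment of an independent sequence with law $F^k(\cdot\mid z)$. For $i<z^k$ we have $F^k(i\mid z)\le p$. Bernstein's inequality for the first $\tau$ terms gives

$$\Pr\big(|\hat F^k(i\mid z)-F^k(i\mid z)|>p\nu\big)\le2e^{-\tau p\nu^2/3}\le2K^{-2}.$$

Call an episode *valid* if all estimates for the pairs known at its start are within $p\nu$ of the truth. Validity is determined by the preceding history, and it fails with probability at most $2SN/K$. By (1), invalid episodes contribute $O(\sigma T)$ to the expected cost.

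In a valid episode, $\bar F$ is optimistic. Lemmas 1 and 3 apply conditionally on the history. Lemma 1 bounds that episode's value $R$ against every policy from every state. Arguing as in Theorem 1(a), the total excess cost is

$$O\big(\Delta T+\sigma K\ell^2/p+T_0\sigma\ell^{3d+7}\mathbf EZ'\big), \tag{B.1}$$

where $Z'$ counts the mismatches in complete valid episodes.

At a known pair in a valid episode, the conditional probability of a mismatch is at most $\sum_i(F^k-\bar F^k)(i\mid z)\le2Np\nu$. At any other pair it is at most $p$. Each pair is visited at most $\tau+T_0$ times in episodes at whose start it is unknown. Hence

$$\mathbf EZ'\le pK\big(2N\nu T+S(\tau+T_0)\big).$$

Since $pT_0\le\ell^2$, the last term of (B.1) is

$$O\big(\sigma K\ell^{3d+9}(\nu T+\tau+T_0)\big)=O\big(\varepsilon\sigma KT+\sigma K\ell^{9d+29}\ln K/p\big).\qquad\square$$

## Appendix C. Proof of Theorem 3

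We use the quasi-linear PCP theorem of Dinur (2007), followed by the occurrence reduction of Papadimitriou and Yannakakis (1991). Together they provide constants $\delta>0$ and $b_0\ge3$, and a polynomial-time map with the following properties.

A 3-CNF formula with $M_0$ clauses is mapped to a 3-CNF formula $\psi$ with $M$ clauses, where $M_0\le M\le M_0(\log M_0)^{O(1)}$. Each variable occurs at most $b_0$ times. If the original formula is satisfiable, so is $\psi$. Otherwise, every assignment violates at least $\delta M$ clauses of $\psi$.

***Step 1. Embedding the formula in a grid.*** Let $n=\lceil(3M)^{1/d}\rceil$. Assign distinct sites of $\{1,\dots,n\}^d$ to the variables, and likewise to the clauses.

Consider an occurrence of the variable at $s$ in the clause at $s'$. For a pivot site $o$, put $s^{(i)}=(o_1,\dots,o_i,s_{i+1},\dots,s_d)$, and define $s'^{(i)}$ likewise. Route the occurrence along

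$$s=s^{(0)},\ s^{(1)},\dots,s^{(d)}=s'^{(d)},\dots,s'^{(0)}=s'.$$

Consecutive sites lie on a common axis-parallel line.

Choose the pivots successively, so that no site is used in the same position by more than $2db_0+1$ routes. To see that this is possible, note that the candidates for $s^{(i)}$ form a set of $n^i$ sites. Any route using that set in this position starts in it, so there are at most $b_0n^i$ such routes. Thus at most a fraction $b_0/(2db_0+1)$ of the pivots is excluded. The same holds for $s'^{(i)}$. These $2d$ fractions sum to less than one.

Store one bit for each variable at its site. Store a further bit at every later position of each route. Join consecutive bits by equality constraints, called *links*, and impose each clause on the last bits of its routes. Assign each link to an axis-parallel line containing both its ends.

Each site has $O(1)$ stored bits and link ends. If $\psi$ is unsatisfiable, every choice of the bits violates at least $\delta M$ links or clauses. Indeed, a clause that is false under the variable bits is either violated at its site or has a broken link on one of its own routes.

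***Step 2. Checking links by rules local in space and time.*** Each line has $O(n)$ links. Choose $r$ such that $P=2^r-1=\Theta(n)$ is at least the number on any line. Give the links on each line distinct nonzero addresses in $\{0,1\}^r$.

Choose a linear map $f:\mathbb F_2^r\to\mathbb F_2$ such that $Y\mapsto(f(Y),Y_1,\dots,Y_{r-1})$ cycles through all nonzero words. Such a map exists because there are primitive polynomials of every degree. It can be found by enumeration.

At time $t$, a site holds its stored bits. For each axis, it also holds an address bit $u_t$, a data bit $v_t$, and a register $Y_t\in\{0,1\}^r$. Its rules at time $t$ are as follows, with (ii)–(iv) imposed for each axis.

(i) Its stored bits equal those at $t-1$ and satisfy its clause, if it has one.

(ii) Its bits $u_t,v_t$ equal those of the next site along the axis, if there is one.

(iii) $Y_t\ne0$, $u_t=f(Y_{t-1})$, and $Y_t$ consists of $u_t$ followed by the first $r-1$ bits of $Y_{t-1}$.

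(iv) If $Y_t$ addresses a link on this line, then $v_t$ equals every end bit of that link stored at this site.

If $\psi$ is satisfiable, all rules can hold forever: run the registers in phase and let $v_t$ be the value of the addressed link.

Suppose that $\psi$ is unsatisfiable. Take any $P+r$ consecutive periods, and let $V$ count the site–time pairs in them that violate a rule. We claim that

$$V=\Omega(M/r). \tag{C.1}$$

Read the stored bits in the first of these periods. Call a site *sound* if it has no violation in the interval. Violated clauses, and links with an end at an unsound site, number $O(V)$.

Consider a broken link with two sound ends. By (iii), the register at its first end equals its address at some time $t$ among the last $P$ periods. Assign the link to that time.

Fix a line, and let $e_t$ count its violations in periods $t-r+1,\dots,t$. By (ii), these cut the line into at most $e_t+1$ segments, within which the address and data bits agree throughout those periods. By (iii), sound sites in one segment have equal registers at time $t$.

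By (iv), a broken link assigned to $t$ has its ends in different segments, so $e_t\ge1$. Different links assigned to $t$ have different addresses, so their first ends lie in different segments. At most $e_t+1\le2e_t$ links are therefore assigned to $t$. Summing over times and lines gives $\delta M\le O(V)+2drV$, which proves (C.1).

***Step 3. Reducing to a fixed alphabet.*** Replace each site by a cube of $r^d$ *points*. Each point holds a copy of the site's stored, address and data bits. Adjacent points within a cube must agree on these bits. Rule (i) is checked at one point, and rule (ii) across the relevant face.

Along one row of the cube, the $i$th point also holds the $i$th bit of each register. Shifting a register is then a condition on adjacent points at consecutive times. The value $f(Y_{t-1})$, the test $Y_t\ne0$, and the $O(1)$ address comparisons are parities, disjunctions or conjunctions along the row. Each point of the row stores their partial values and checks them against its predecessor. The last point completes the checks in (iii) and (iv).

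Each of the $(nr)^d$ points now carries a label from a fixed alphabet $\Sigma$. Its rule involves only itself and its adjacent points, at times $t-1$ and $t$. A violation at a site forces a simultaneous violation at a point of the same or an adjacent cube. Hence (C.1) also holds for points.

Conversely, a legal history of sites extends to a legal history of points. We include an unconstrained bit in each label, so that consecutive labels in this history can always be made different.

***Step 4. Constructing the maintenance system.*** Replace each point $q$ by a cube of components of side $|\Sigma|+1$. It contains a *label component* $(q,\alpha)$ for each $\alpha\in\Sigma$, and one *checker*. Its other components never degrade.

A label component ages deterministically according to $3\to2\to1\to1$. A checker keeps its state if it is *supported*, and otherwise falls to state 1. The checker of $q$ is supported if there are labels $\alpha'_j\ne\alpha_j$, for $j$ equal or adjacent to $q$, such that:

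- they satisfy the rule of $q$ as previous and current labels;
- $z^{(j,\alpha_j)}=3$ and $z^{(j,\alpha'_j)}\ge2$ for all such $j$.

Each replacement costs $1/4$. A checker found in state 1 costs an additional $1/2$. There are no other costs, and $A=K$, so that $p=\Lambda=1$. Support is an increasing property of $z$. Assumption 1 therefore holds, with $\kappa=2|\Sigma|+2$.

Let $g_0=\frac14(|\Sigma|+1)^{-d}$. If $\psi$ is satisfiable, follow a legal history and replace, at each point, the component of its current label. No checker fails, so

$$J_T^*\le g_0KT. \tag{C.2}$$

Now take any action sequence. For $t\ge2$, charge to $(q,t)$ the label replacements at $q$ in period $t$ and the state cost of its checker in period $t+1$. If no label component is replaced, the checker is unsupported. The charge is therefore at least $1/4$. It is at least $1/2$ unless exactly one label component is replaced and the checker is supported. In that case, call $(q,t)$ *regular*.

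Assign to each regular pair the label that was replaced, and assign arbitrary labels elsewhere. Let $t\ge3$, and suppose that $q$ and its adjacent points are regular at both $t-1$ and $t$. At each of these points, only the current label is in state 3 and only the previous label can be in state 2. Support then implies that the assigned labels satisfy the rule of $q$.

The number of violations is thus at most a constant times the number of irregular pairs. Let $C_T$ be the realized cost of the first $T$ periods. For every formula,

$$C_T/K\ge g_0T-1. \tag{C.3}$$

If $\psi$ is unsatisfiable, applying (C.1) to disjoint intervals gives

$$C_T/K\ge(g_0+\lambda)T-O(n),\qquad \lambda=\Omega\Big(\frac{M}{r(P+r)(nr)^d}\Big)=\Omega\Big(\frac1{nr^{d+1}}\Big). \tag{C.4}$$

***Step 5. Completing the reduction.*** Fill a larger cube with non-interacting copies of this system, so that $\log K=\Theta(M_0/\log M_0)$. Bounds (C.2)–(C.4) persist. Since $\lambda\ge M_0^{-1/d}(\log M_0)^{-O(1)}$, a sufficiently large constant $b$ gives $\lambda\ge20\theta$ for large $M_0$. Time polynomial in $K$ is $2^{o(M_0)}$.

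An estimate of $g^*/K$ within $\theta$ distinguishes (C.2) from (C.4). This proves (a).

For (b), simulate the algorithm for $T=K$ periods, and put $X=C_T/(KT)-g_0+1/K$. By (C.3), $X\ge0$. If $\psi$ is satisfiable, then $\mathbf EX\le2\theta$, so $X<10\theta$ with probability at least $4/5$. Otherwise $X>10\theta$ surely. This contradicts randomized ETH.

For $\gamma=1-1/K$, identity (A.5), applied to realized costs, gives the same bounds for the normalized discounted cost. Stopping the simulation after $K^2$ periods changes its value per component by at most $e^{-K}$. □

## Appendix D. Proof of Proposition 1

Fix a deterministic linear-space Turing machine with a PSPACE-complete acceptance problem. Write its configurations over an alphabet $\Gamma$ whose symbols include the head and its state. Each symbol of the next configuration is determined by three adjacent current symbols. We may assume that the head never visits the two end positions, and that the machine eventually loops in an accepting or a rejecting state. Missing neighbours at the ends are ignored.

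**(a)** Give each tape position two components, forming two tracks. The states are 1, the symbols of $\Gamma$, a state $\star$, and $N$. States 1 and $\star$ persist, while a symbol falls to 1 after one period.

A new component reads the three nearest components of the other track. It becomes $\star$ if one of them holds $\star$ or an accepting symbol. Otherwise, if all three hold symbols, it becomes the next symbol of the computation. In all remaining cases it falls to 1. A component costs 1 if it is replaced or is found in state 1, and costs 0 otherwise. Let $A=K$. Initially, one track holds the input configuration and the other is in state 1.

By induction, under any policy, every symbol present in period $t$ agrees with the $t$th configuration of the machine. If the machine rejects, $\star$ never appears. Every component then pays at least once in any two consecutive periods, so $g^*\ge K/2$.

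If the machine accepts, replace the two tracks alternately until $\star$ appears. Thereafter replace only the components not in $\star$. All components reach $\star$ in finite time, so $g^*=0$.

**(b)** Let $\Sigma=\Gamma\times\{0,1\}$, so that $|\Sigma|\ge4$. The extra bit has no computational meaning. Give each position one component for each element of $\Sigma$, and let $N=4$.

A position *displays* $(\alpha',\alpha)$, with $\alpha'\ne\alpha$, if component $\alpha$ is in state 4, component $\alpha'$ is in state 3, and all others are in state 2. No display is coordinatewise larger than another. A triple of displays at $j-1,j,j+1$ is *legal* if both conditions below hold.

- The symbol $\alpha_j$ is not rejecting.
- If $\alpha'_j$ carries the head, the three unprimed symbols follow from the three primed symbols by one move.

The *outcome* of a legal triple is a state of position $j$. If one of the three unprimed symbols carries the head, position $j$ ages by $4\to3$ and $3\to2$. Otherwise it is unchanged.

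For general $z$, the next state of position $j$ is the coordinatewise maximum of the outcomes of all legal triples lying below $z$. If there is no such triple, the position *collapses*: all its components fall to 1. This rule is monotone and never improves a component. A component costs 1 when found in state 1, and 0 otherwise. Let $A=3$.

Take a state that displays the input configuration in its unprimed symbols, with no head among its primed symbols. Start the system one degradation step later, when the three positions around the head have just aged.

To avoid collapse, each of these positions needs one replacement, at a component other than the one in state 3. This uses all three crews. Every position then shows exactly one display, and legality at the old head position forces the correct move. The extra bit makes that move possible even where a symbol is unchanged. No other primed symbol carries the head, since the preceding head position is among the three that aged. The argument therefore repeats.

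If the machine accepts, collapse can be avoided forever, and $g^*=0$. If it rejects, some position collapses under every policy. Three replacements cannot restore a display there, because $|\Sigma|\ge4$. That position stays collapsed and causes its neighbours to collapse. Eventually all components are in state 1 at every inspection, so $g^*=K$. □
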